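# Risk of Bandwidth Selectors for Kernel Density Estimation on the Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive the risk, that is, the expected integrated squared error, of the von Mises kernel density estimator whose concentration is chosen by the direct plug-in rule (DPI) with a von Mises reference. The risk is governed by the order $m$ of the first nonzero trigonometric moment of the density. The one-step rule has the usual rate $n^{-4/5}$ if $m\le4$, but only the rate $n^{-7/(2m)}$ if $m\ge5$. For $\ell$ steps the exponent is the value of a linear program. It falls below $4/5$ at $m=9$ for two steps, at $m=15$ for three steps, and at $m\sim5\ell^2/8$ in general. Over a Sobolev ball of smoothness $s$ and squared radius $B$, the maximal risk is asymptotically $B(\log\log n/\log n)^{2s}$ for every $\ell$. Least squares cross-validation (LSCV) has neither defect, and a lower bound taken from LSCV removes both from DPI.

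## 1 Introduction

The kernel density estimator for circular data needs a concentration parameter. Two standard selectors are the LSCV selector of [Hall et al. (1987)] and the DPI selector of [Di Marzio et al. (2011)], which follows [Sheather and Jones (1991)]. [Tsuruta and Sagae (2017)] obtained the relative errors $n^{-1/10}$ for LSCV and $n^{-5/14}$ for DPI, as on the real line, and concluded in favor of DPI. Their proof uses the ideal pilot concentration, while their one-step algorithm estimates the pilot from a fitted von Mises (VM) density.

We ask whether this ranking holds for the risk of the density estimators that are actually computed. See [Jones (1991)] for this criterion. The question has a feature that is absent on the real line. A normal reference always has positive curvature, but the VM family contains the uniform density, so the estimated pilot need not diverge.

This degeneracy is known in practice. [Oliveira et al. (2012)] explained why the rule of [Taylor (2008)] oversmooths antipodal modes. The closest work is [Ameijeiras-Alonso (2024)], who found by simulation that the two-step DPI selector behaves poorly for rotationally symmetric densities, attributed this to the reference, and proposed a mixture reference. [Tenreiro (2022)] gave a plug-in rule based on Fourier series instead. On the real line, the dependence of plug-in rules on their pilots was criticized by [Loader (1999)]. We know of no earlier result on the order of the risk of the circular DPI estimator.

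We determine this order for any number of steps. The loss of rate comes from rare samples, so limit distributions do not reveal it. For example, the two-step selector is asymptotically optimal in probability at $f(\theta)=(1+\cos12\theta)/(2\pi)$, yet its risk has order $n^{-323/576}$. We also find the maximal risk over Sobolev balls, with its exact constant. Both results reverse the ranking of the two selectors.

## 2 Properties of kernel density estimation

Let $\Theta_1,\dots,\Theta_n$ be a random sample from a density $f$ on $[-\pi,\pi)$. We use the VM kernel:

$$\hat f_\kappa(\theta):=\frac1n\sum_{i=1}^nK_\kappa(\theta-\Theta_i),\qquad K_\kappa(\theta):=\frac{e^{\kappa\cos\theta}}{2\pi I_0(\kappa)}=\frac1{2\pi}+\frac1\pi\sum_ka_k(\kappa)\cos k\theta .$$

Here $a_k:=I_k/I_0$ is a ratio of modified Bessel functions, and sums over $k$ start at $1$. We set

$$\varphi_k:=\mathrm E[e^{ik\Theta_1}],\quad \hat\varphi_k:=\frac1n\sum_{j=1}^ne^{ik\Theta_j},\quad \varepsilon_k:=\hat\varphi_k-\varphi_k,\quad \zeta_k:=\mathrm{Re}(\bar\varphi_k\varepsilon_k),\quad Y_k:=n|\hat\varphi_k|^2 ,$$

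and $R_s:=\pi^{-1}\sum_kk^{2s}|\varphi_k|^2$. In particular $R_2=\int(f'')^2$.

**Definition 1. (Sobolev ball)** For $s>1/2$ and $B>0$, $\mathcal F(s,B)$ is the set of densities with $R_s\le B$.

On this set $\sum_k|\varphi_k|$ and $\sup f$ are uniformly bounded. The minimax rate over it is the classical $n^{-2s/(2s+1)}$.

**Definition 2. (Harmonic order)** The harmonic order of a nonuniform density is $m:=\min\{k\ge1:\varphi_k\ne0\}$.

If $f$ is invariant under rotation by $2\pi/k$, then $m$ is a multiple of $k$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the concentration. In statements about $\mathcal F(s,B)$ they do not depend on $f$ either. We write $u\asymp v$ for $cv\le u\le Cv$, and $u\sim v$ for $u/v\to1$.

By Parseval's identity, the integrated squared error is

$$\mathrm{ISE}(\kappa)=\frac1\pi\sum_k|a_k\hat\varphi_k-\varphi_k|^2=b(\kappa)+V(\kappa)-\frac2\pi\sum_ka_k(1-a_k)\zeta_k,\tag{2.1}$$

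where $a_k=a_k(\kappa)$ and

$$b(\kappa):=\frac1\pi\sum_k(1-a_k)^2|\varphi_k|^2,\qquad V(\kappa):=\frac1\pi\sum_ka_k^2|\varepsilon_k|^2 .$$

The risk of a selector $\hat\kappa$ is $\mathrm{Risk}_f(\hat\kappa):=\mathrm E[\mathrm{ISE}(\hat\kappa)]$. The triangle inequality gives

$$\mathrm{ISE}\le2b+2V,\qquad V\le 2b+2\,\mathrm{ISE},\qquad \bigl|\mathrm{Risk}_f(\hat\kappa)^{1/2}-\mathrm E[b(\hat\kappa)]^{1/2}\bigr|\le\mathrm E[V(\hat\kappa)]^{1/2}.\tag{2.2}$$

By Lemma A.1 in Appendix A, $b$ is nonincreasing, $V$ is nondecreasing, and on $\mathcal F(s,B)$

$$b(\kappa)\le C(1+\kappa)^{-\min(s,2)},\qquad b(\kappa/2)\le Cb(\kappa),\qquad(1+\kappa)|b'(\kappa)|\le Cb(\kappa).\tag{2.3}$$

For nonrandom $\kappa$, the risk equals $Q(\kappa)+O(n^{-1})$, where $Q(\kappa):=b(\kappa)+(\pi n)^{-1}\sum_ka_k^2$. Assume that $0<R_2<\infty$, and put

$$\kappa_*:=(2\sqrt\pi R_2n)^{2/5},\qquad A_n:=\frac{5R_2}{4\kappa_*^2}\asymp n^{-4/5},\qquad\rho(w):=\frac{w^{-2}+4w^{1/2}}5 .$$

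Lemma A.1 and dominated convergence give $b(\kappa)\sim R_2/(4\kappa^2)$ as $\kappa\to\infty$, and hence

$$Q(w\kappa_*)/A_n\to\rho(w)\quad\text{locally uniformly in }w\in(0,\infty).\tag{2.4}$$

The function $\rho$ has the unique minimum $\rho(1)=1$. Both terms of $Q$ are monotone, so for large $n$ the ratio in (2.4) exceeds $2$ outside a fixed compact subset of $(0,\infty)$. Thus $\inf Q\sim A_n$, and $A_n$ is the benchmark for a selector.

## 3 Bandwidth selectors

### 3.1 Least squares cross-validation

Let $\hat\kappa_{\rm CV}$ be the smallest minimizer on $[0,n^2]$ of

$$\mathrm{CV}(\kappa):=\int\hat f_\kappa^2-\frac2n\sum_i\hat f_{\kappa,-i}(\Theta_i),$$

where $\hat f_{\kappa,-i}$ omits $\Theta_i$. The results of this subsection are of a known type; see [Stone (1984)] and [Lerasle et al. (2016)]. We prove the form needed for our comparison.

**Theorem 1.** Let $f\in\mathcal F(s,B)$ and $0<\delta<1$. There are random variables $\Gamma$ and $\Delta\ge0$, not depending on $\kappa$, such that $\mathrm E[\Delta]\le C_\delta n^{-1}\log n$ and

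$$|\mathrm{ISE}(\kappa)-Q(\kappa)|+|\mathrm{CV}(\kappa)-\Gamma-Q(\kappa)|\le\delta Q(\kappa)+\Delta,\qquad0\le\kappa\le n^2.\tag{3.1}$$

*Proof.* Let $\xi_k$ be as in Lemma A.2. The average of $\cos k(\Theta_i-\Theta_j)$ over $i\ne j$ is $|\varphi_k|^2+2\zeta_k+\xi_k/(n-1)$. With (2.1), this gives, for a suitable $\Gamma$,

$$\mathrm{CV}-\Gamma-\mathrm{ISE}=\frac2\pi\sum_k(1-a_k)\zeta_k-\frac2{\pi(n-1)}\sum_ka_k\xi_k,$$

$$\mathrm{ISE}-Q=-\frac2\pi\sum_ka_k(1-a_k)\zeta_k+\frac1{\pi n}\sum_ka_k^2\xi_k+O(n^{-1}).$$

Let $Z(\kappa)$ be any of the four terms with a sum, and put $M(\kappa):=b(\kappa)+(1+\kappa)^{1/2}/n$. Then $M\le C(Q+n^{-1})$. Let a dot denote the derivative in $t=\log(1+\kappa)$. Lemmas A.1 and A.2 give $\mathrm E[Z^2+\dot Z^2]\le CM/n$ and $|\dot M|\le CM$. Therefore

$$\mathrm E\Bigl[\sup_{\kappa\le n^2}\frac{Z^2}M\Bigr]\le\mathrm E\Bigl[\frac{Z(0)^2}{M(0)}\Bigr]+C\int_0^{\log(1+n^2)}\frac{\mathrm E[Z^2+\dot Z^2]}M\,dt\le\frac{C\log n}n .$$

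Now (3.1) follows from $|Z|\le\delta'M+Z^2/(\delta'M)$ with a small $\delta'>0$. □

**Corollary 1.**

(a) If $1/2<s\le2$, then $\mathrm E[Q(\hat\kappa_{\rm CV})]$ and $\mathrm{Risk}_f(\hat\kappa_{\rm CV})$ are $O(n^{-2s/(2s+1)})$ uniformly on $\mathcal F(s,B)$.

(b) If $0<R_2<\infty$, then $Q(\hat\kappa_{\rm CV})/A_n$ and $\mathrm{ISE}(\hat\kappa_{\rm CV})/A_n$ tend to $1$ in $L^1$, and $\hat\kappa_{\rm CV}/\kappa_*\xrightarrow{p}1$.

*Proof.* By (3.1), $(1-\delta)Q(\hat\kappa_{\rm CV})\le(1+\delta)Q(\kappa)+2\Delta$ for every $\kappa\le n^2$. For (a), take $\kappa=n^{2/(2s+1)}$ and use (2.3). For (b), take $\kappa=\kappa_*$, use (2.4) and the remarks after it, and let $\delta\to0$. The statements on ISE follow from those on $Q$ and (3.1). □

### 3.2 Direct plug-in rule

The kernel estimator of $R_r$ with pilot concentration $g$ is

$$\hat R_r(g):=\frac{(-1)^r}{n^2}\sum_{i,j}K_g^{(2r)}(\Theta_i-\Theta_j)=\frac1{\pi n}\sum_kk^{2r}a_k(g)Y_k .$$

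For a VM density with concentration $\tau$, the functional $R_r$ equals $R_r^{\rm VM}(\tau):=\pi^{-1}\sum_kk^{2r}a_k(\tau)^2$. We set

$$p_j:=j+\tfrac52,\qquad c_0:=2\sqrt\pi,\qquad c_j:=\frac{\sqrt{2\pi}}{2\,(2j+1)!!}\quad(j\ge1).$$

The proofs allow any positive values of $c_1,c_2,\dots$.

**Algorithm 1.** For a fixed $\ell\ge1$, the $\ell$-step DPI selector $\hat\kappa_\ell$ is computed as follows.

Step 1. Find the maximum likelihood estimator $\hat\tau$, which solves $a_1(\hat\tau)=|\hat\varphi_1|$.

Step 2. Put $g_\ell:=\{c_\ell nR^{\rm VM}_{\ell+2}(\hat\tau)\}^{1/p_\ell}$.

Step 3. For $j=\ell-1,\dots,0$, put $g_j:=\{c_jn\hat R_{j+2}(g_{j+1})\}^{1/p_j}$. Return $\hat\kappa_\ell:=g_0$.

The case $\ell=1$ is the algorithm of [Tsuruta and Sagae (2017)] with the VM kernel. The case $\ell=2$ is the direct rule of [Ameijeiras-Alonso (2024)] with one reference component and the conversion $\kappa=1/h$ given there.

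Step 3 reads

$$g_j^{p_j}=\frac{c_j}\pi\sum_kk^{2j+4}a_k(g_{j+1})Y_k .\tag{3.2}$$

All terms are nonnegative, so

$$g_j^{p_j}\ge c\,a_k(g_{j+1})Y_k\qquad(k\ge1,\ 0\le j<\ell).\tag{3.3}$$

Appendix B shows that

$$g_\ell^{p_\ell}\ge\frac{c_\ell}\pi Y_1\quad\text{always},\qquad g_\ell^{p_\ell}=\frac{c_\ell}\pi Y_1\{1+O(Y_1/n)\}\quad\text{if }Y_1\le n/4,\tag{3.4}$$

and that, for $1/2<s\le2$ and large $n$,

$$\sup_{f\in\mathcal F(s,B)}\mathrm E[V(\hat\kappa_\ell)^2]^{1/2}\le Cn^{-2s/(2s+1)}.\tag{3.5}$$

It also shows that $g_1=o_p(n^{2/5})$ if $R_2<\infty$. By (3.5), any loss of rate must come from the bias.

For a fixed density of harmonic order $m$, we use the event

$$\Omega_n:=\Bigl\{\max_{k\le m}|\varepsilon_k|\le n^{-1/2}\log n\Bigr\}.$$

By Hoeffding's inequality, $P(\Omega_n^c)$ tends to zero faster than any power of $n$. On $\Omega_n$ we have $Y_m\sim n|\varphi_m|^2$, and $Y_k\le\log^2n$ for $k<m$.

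**Theorem 2.** Assume that $0<R_2<\infty$. Then

$$\hat\kappa_\ell/\kappa_*\xrightarrow{d}W,\qquad\mathrm{ISE}(\hat\kappa_\ell)/A_n\xrightarrow{d}\rho(W).$$

If $m=1$ or $\ell\ge2$, then $W=1$. If $\ell=1$ and $m\ge2$, then

$$W=\Bigl\{\frac{S(G)}{R_2}\Bigr\}^{2/5}\in(0,1),\qquad S(g):=\frac1\pi\sum_kk^4a_k(g)|\varphi_k|^2,\qquad G:=\Bigl(\frac{c_1|Z|^2}\pi\Bigr)^{2/7},$$

where $Z$ is a centered complex normal variable with $\mathrm E|Z|^2=1$ and $\mathrm E[Z^2]=\varphi_2$.

*Proof.* We have $\hat\kappa_\ell/\kappa_*=\{\hat R_2(g_1)/R_2\}^{2/5}$. The triangle inequality, (A.6) and $g_1=o_p(n^{2/5})$ give

$$|\hat R_2(g_1)^{1/2}-S(g_1)^{1/2}|^2\le\frac1\pi\sum_kk^4a_k(g_1)|\varepsilon_k|^2=o_p(1).$$

The function $S$ increases continuously from $0$ to $R_2$, so it suffices to find the limit of $g_1$.

If $m=1$, then (3.3) and (3.4) give $g_j^{p_j}\ge cn$ on $\Omega_n$ for all $j$. If $m\ge2$, the central limit theorem gives $Y_1\xrightarrow{d}|Z|^2$. For $\ell=1$, (3.4) then gives $g_1\xrightarrow{d}G$. For $\ell\ge2$, it gives $1/g_\ell=O_p(1)$, and (3.3) with $k=m$ shows successively that $g_{\ell-1},\dots,g_1\xrightarrow{p}\infty$. This proves the first limit. The second follows from (2.4) and (3.1). □

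Thus the ISE of every DPI selector has order $n^{-4/5}$ in probability.

## 4 Theoretical properties of the risk

The expectation of the ISE behaves differently. We first state the result for one step.

**Theorem 3.** Assume that $0<R_2<\infty$, and let $m$ be the harmonic order of $f$.

(a) If $m\le4$, then $\mathrm{Risk}_f(\hat\kappa_1)/A_n\to\mathrm E[\rho(W)]$. The limit is $1$ for $m=1$ and lies in $(1,\infty)$ for $m=2,3,4$.

(b) If $m\ge5$, then

$$\mathrm{Risk}_f(\hat\kappa_1)\sim(Dn)^{-7/(2m)}\int_0^\infty z^{35/(4m)}|b'(z)|\,dz,\qquad D:=\frac{c_0}\pi\Bigl(\frac{c_1}\pi\Bigr)^{2m/7}\frac{m^4|\varphi_m|^2}{2^m\,m!},$$

and the integral is positive and finite.

For more steps, the exponent is given by a linear program. We write $|y|:=\sum_ky_k$ for a vector with nonnegative entries.

**Definition 3. (Failure exponent)** For $m\ge2$, let $\mathcal P$ be the set of $y\in[0,\infty)^{m-1}$ for which there are real numbers $x_0=0,x_1,\dots,x_\ell$ with

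$$mx_{j+1}\ge p_jx_j+1,\qquad kx_{j+1}+y_k\ge p_jx_j,\qquad y_1\ge p_\ell x_\ell\tag{4.1}$$

for $0\le j<\ell$ and $1\le k<m$. We put $\Lambda=\Lambda(\ell,m):=\min_{y\in\mathcal P}|y|$, and we let $d=d(\ell,m)$ be the dimension of the set of minimizers.

The set $\mathcal P$ is a nonempty polyhedron. It is increasing, meaning that it contains every vector that dominates one of its members coordinatewise. The inequalities (4.1) describe the samples with $Y_k\approx n^{-y_k}$ for which each $g_j$ stays below $n^{-x_j}$.

**Theorem 4.** Assume that $0<R_2<\infty$ and $\ell\ge1$.

(a) If $m=1$ or $\Lambda>4/5$, then $\mathrm{Risk}_f(\hat\kappa_\ell)/A_n\to\mathrm E[\rho(W)]<\infty$. The limit is $1$ for $\ell\ge2$.

(b) If $\Lambda<4/5$, then $\mathrm{Risk}_f(\hat\kappa_\ell)\asymp n^{-\Lambda}(\log n)^d$.

(c) If $\Lambda=4/5$, then $cn^{-4/5}\le\mathrm{Risk}_f(\hat\kappa_\ell)\le Cn^{-4/5}(\log n)^{d+1}$ for large $n$.

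Moreover, $\Lambda(\ell,m)$ decreases strictly to $0$ as $m$ increases, and

$$\Lambda(1,m)=\frac7{2m},\qquad\Lambda(2,m)=\max\Bigl\{\frac6m+\frac{35}{4m^2},\ \frac{77}{12m}\Bigr\}\quad(m\ge5),\tag{4.2}$$

with $d=0$ in these cases. The smallest order $m_\ell$ with $\Lambda(\ell,m_\ell)<4/5$ satisfies

$$m_1=5,\qquad m_2=9,\qquad m_3=15,\qquad m_\ell\sim\tfrac58\ell^2\quad(\ell\to\infty).\tag{4.3}$$

Case (c) occurs for at most one $m$ for each $\ell$, and for none if $\ell\le3$. The next theorem shows that further steps do not improve the maximal risk, even in its constant.

**Theorem 5.** For every $\ell\ge1$, $s>1/2$ and $B>0$,

$$\sup_{f\in\mathcal F(s,B)}\mathrm{Risk}_f(\hat\kappa_\ell)\sim B\Bigl(\frac{\log\log n}{\log n}\Bigr)^{2s}.$$

Theorems 3 and 4 rest on the following estimate of the lower tail of the selector. Reading an exponent and a power of the logarithm from a polyhedron is a familiar device in the asymptotics of integrals; compare [Varchenko (1976)].

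**Lemma 1.** Let $f$ be a bounded density of harmonic order $m\ge2$, and let $n$ be large. If $z\ge1$ and $N:=nz^{-5/2}\ge2$, then

$$P(\hat\kappa_\ell\le z)\le CN^{-\Lambda}(\log N)^d.\tag{4.4}$$

There is also a constant $z_0$ such that

$$P(\hat\kappa_\ell\le z_0)\ge cn^{-\Lambda}(\log n)^d.\tag{4.5}$$

*Proof.* Put $\eta_k:=\max(0,-\log Y_k)$ and $\eta:=(\eta_1,\dots,\eta_{m-1})$. Appendix C shows that, for large $n$ and all closed increasing sets $\mathcal U\subset[0,\infty)^{m-1}$,

$$c\int_{\mathcal U}e^{-|y|}dy\le P\Bigl(\eta\in\mathcal U,\ \max_{k<m}Y_k\le1\Bigr)\le P(\eta\in\mathcal U)\le C\int_{\mathcal U}e^{-|y|}dy,\tag{4.6}$$

and that

$$\int_{L\mathcal P}e^{-|y|}dy\asymp e^{-\Lambda L}L^d\qquad(L\ge1).\tag{4.7}$$

For (4.4), we may assume that $N$ exceeds a large constant. Since $N\le n$, we may also discard $\Omega_n^c$. Suppose that $\Omega_n$ occurs and $g_0\le z$. By (3.3), $a_m(g_1)\le C/N$, so $g_1\le1$. If $g_j\le1$ for some $1\le j<\ell$, then (3.3) gives $a_m(g_{j+1})\le C/n$, so $g_{j+1}\le1$. Thus $g_1,\dots,g_\ell\le1$, and (A.1) gives $a_k(g_j)\ge cg_j^k$ for $k\le m$ and $j\ge1$.

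Put $L:=\log N$, $X_0:=0$ and $X_j:=-\log g_j\ge0$ for $j\ge1$. Taking logarithms in (3.3) and (3.4), we obtain a constant $C_0\ge0$ with

$$mX_{j+1}\ge p_jX_j+L-C_0,\qquad kX_{j+1}+\eta_k\ge p_jX_j-C_0,\qquad\eta_1\ge p_\ell X_\ell-C_0 .$$

The middle inequality is trivial for $j=0$. Define $\sigma_0:=0$ and $\sigma_{j+1}:=C_0+p_j\sigma_j$. Then $x_j=(X_j+\sigma_j)/L$ and $y_k=(\eta_k+\sigma_{\ell+1})/L$ satisfy (4.1). Hence $\eta+\sigma_{\ell+1}(1,\dots,1)\in L\mathcal P$. The shift changes the upper bound in (4.6) by at most a constant factor, so (4.7) gives (4.4).

For (4.5), suppose that $\max_{k<m}Y_k\le1$ and $y:=\eta/\log n\in\mathcal P$. Then $Y_k=n^{-y_k}$ for $k<m$. Take $x$ as in (4.1), and note that all $x_j\ge0$. By (3.4), $g_\ell\le Cn^{-x_\ell}$. If $g_{j+1}\le Cn^{-x_{j+1}}$, then (3.2), (A.1) and $Y_k\le n$ give

$$g_j^{p_j}\le C'\Bigl(\sum_{k<m}g_{j+1}^kY_k+ng_{j+1}^m\Bigr)\le C''n^{-p_jx_j}.$$

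The constants do not depend on $x$ or $y$. By induction, $g_0$ is at most a constant $z_0$. Now apply (4.6) and (4.7) with $L=\log n$. □

We prove Theorem 4 first.

*Proof of Theorem 4.* Put $T:=n\max(1,\hat\kappa_\ell)^{-5/2}\le n$. By (2.3),

$$n^{4/5}b(\hat\kappa_\ell)\le CT^{4/5}.$$

If $m=1$, then $T\le C$ on $\Omega_n$, as shown in the proof of Theorem 2. If $m\ge2$, then (4.4) gives $P(T\ge N)\le CN^{-\Lambda}(\log N)^d$ for $N\ge2$.

In case (a), $T^{4/5}$ is therefore uniformly integrable. By (2.2) and (3.5), so is $\mathrm{ISE}(\hat\kappa_\ell)/A_n$ for large $n$, and Theorem 2 gives the limit.

In case (b), integration of the tail up to $n$ gives $\mathrm E[T^{4/5}]\le Cn^{4/5-\Lambda}(\log n)^d$. Also $\mathrm E[b(\hat\kappa_\ell)]\ge b(z_0)P(\hat\kappa_\ell\le z_0)$ with $b(z_0)>0$. By (4.5), $\mathrm E[b(\hat\kappa_\ell)]\asymp n^{-\Lambda}(\log n)^d$. The variance term is of smaller order by (3.5), so (2.2) gives (b).

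In case (c), the same integration gives $\mathrm E[T^{4/5}]\le C(\log n)^{d+1}$. The lower bound follows from Theorem 2 and Fatou's lemma.

The statements on $\Lambda$ and $m_\ell$ are proved in Appendix D. □

*Proof of Theorem 3.* For $\ell=1$ we have $\mathcal P=\{y\ge0:y_1\ge\lambda\}$ with $\lambda:=7/(2m)$. Thus $\Lambda=\lambda$ and $d=0$. Part (a) follows from Theorem 4(a), because $\rho(w)>1$ for $w\ne1$.

Let $m\ge5$ and fix $z>0$. On $\Omega_n$, the inequality $\hat\kappa_1\le z$ forces $g_1\le Cn^{-1/m}$, as in the proof of Lemma 1. By (3.4), it therefore forces $Y_1\le C_1n^{-\lambda}$ for a constant $C_1$, which we take larger than $(z^{5/2}/D)^\lambda$.

On $\Omega_n\cap\{Y_1\le C_1n^{-\lambda}\}$, (3.4) gives $g_1\sim(c_1Y_1/\pi)^{2/7}=O(n^{-1/m})$. Consider (3.2) with $j=0$. The terms with $k<m$ are $O(g_1\log^2n)=o(1)$. Those with $k>m$ sum to $O(ng_1^{m+1})=o(1)$. Applying (A.1) to the term $k=m$, we obtain

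$$\hat\kappa_1^{5/2}=DnY_1^{1/\lambda}+o(1)$$

uniformly on this event.

Since $\varphi_1=\varphi_2=0$, Lemma C.1 shows that the density of $\sqrt n\hat\varphi_1$ converges uniformly to $\pi^{-1}e^{-|w|^2}$, $w\in\mathbb C$. Hence $P(Y_1\le t_n)\sim t_n$ for positive $t_n\to0$, and

$$n^\lambda P(\hat\kappa_1\le z)\to(z^{5/2}/D)^\lambda.\tag{4.8}$$

We have $\mathrm E[b(\hat\kappa_1)]=\int_0^\infty P(\hat\kappa_1\le z)|b'(z)|\,dz$. By (4.4) and (2.3), $n^\lambda$ times the integrand is at most $C(1+z)^{5\lambda/2-3}$. This is integrable because $5\lambda/2\le7/4$. Dominated convergence gives the asserted expression for $\mathrm E[b(\hat\kappa_1)]$. By (2.2) and (3.5), the same expression holds for the risk. □

*Proof of Theorem 5.* Put $\omega_n:=\log n/\log\log n$ and fix $0<\delta<1$.

We begin with the lower bound. For $m=m_n\to\infty$, let

$$f_m(\theta):=\frac{1+2\sqrt{\pi B}\,m^{-s}\cos m\theta}{2\pi}.$$

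This is a density in $\mathcal F(s,B)$ for large $m$. Suppose that numbers $G_n\ge1$ satisfy

$$g_\ell=O_p(G_n)\ \text{ under }f_m,\qquad nm^qa_m(xG_n)\to0\ \text{ for all fixed }x,q>0.\tag{4.9}$$

We have $\mathrm E[Y_k]=1$ for $k\ne m$, and $Y_m\le n$. So (A.3) and (4.9) give $\mathrm E[n\hat R_{j+2}(xG_n)]=O(G_n^{p_j})$ for each fixed $x$. Since $\hat R_{j+2}$ is nondecreasing, $g_{j+1}=O_p(G_n)$ implies $g_j=O_p(G_n)$. Hence $\hat\kappa_\ell=O_p(G_n)$ and $a_m(\hat\kappa_\ell)=o_p(m^{-s})$. Keeping only the term $k=m$ of the first sum in (2.1), we obtain

$$\mathrm{Risk}_{f_m}(\hat\kappa_\ell)\ge\{1-o(1)\}Bm^{-2s}.\tag{4.10}$$

Take $G_n=1$ and $m=\lceil(1+\delta)\omega_n\rceil$. Then $m!=n^{1+\delta+o(1)}$, and (4.9) follows from (3.4) and (A.1). Letting $\delta\to0$ proves the lower bound.

We turn to the upper bound. By (3.5) with $\min(s,2)$ in place of $s$, we have $\mathrm E[V(\hat\kappa_\ell)]=O(n^{-1/2})$. It remains to bound $\mathrm E[b(\hat\kappa_\ell)]$.

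Since $f$ is uniformly bounded, the variance of $\cos\Theta_1$ is bounded away from zero. The Berry–Esseen theorem, applied to $\mathrm{Re}\,\hat\varphi_1$, gives

$$P(Y_1\le t)\le C(t^{1/2}+n^{-1/2}).$$

Therefore $\eta_1=\max(0,-\log Y_1)$ satisfies $P(\eta_1>\log n)=O(n^{-1/2})$, and all moments of $\eta_11\{\eta_1\le\log n\}$ are uniformly bounded. By Hoeffding's inequality, the event

$$\Omega_n':=\Bigl\{\eta_1\le\log n,\ \max_{k\le\log n}|\varepsilon_k|\le\tfrac12n^{-\delta/4}\Bigr\}$$

has probability $1-O(n^{-1/2})$. Its complement is negligible because $b\le B$.

By (3.4), $g_\ell\ge\gamma:=ce^{-\eta_1}$ for a constant $c\le1$. Put

$$\nu:=\frac{(1-\delta)\log n}{\log\log n+\log(2/\gamma)},$$

which is at most $\log n$ for large $n$. For $1\le k\le\nu$, (A.1) gives

$$a_k(\gamma)\ge e^{-1}\{\gamma/(2k)\}^k\ge e^{-1}n^{-1+\delta}.$$

We distinguish two cases on $\Omega_n'$.

Suppose first that $|\varphi_k|\ge n^{-\delta/4}$ for some $k\le\nu$. Then $Y_k\ge n^{1-\delta/2}/4$. By (3.3), $g_{j+1}\ge\gamma$ implies $g_j^{p_j}\ge cn^{\delta/2}$, and so $g_j\ge1\ge\gamma$ for large $n$. By induction $\hat\kappa_\ell\ge cn^{\delta/5}$, and (2.3) gives $b(\hat\kappa_\ell)\le Cn^{-\delta/10}$.

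Otherwise,

$$b(\hat\kappa_\ell)\le\frac1\pi\sum_k|\varphi_k|^2\le n^{-\delta/2}\log n+B\nu^{-2s}.$$

Finally, the moment bound on $\eta_1$ gives

$$\mathrm E[\nu^{-2s}1_{\Omega_n'}]\le\{(1-\delta)\omega_n\}^{-2s}\,\mathrm E\Bigl[\Bigl(1+\frac{\eta_1+C}{\log\log n}\Bigr)^{2s}1_{\Omega_n'}\Bigr]\le\frac{1+o(1)}{\{(1-\delta)\omega_n\}^{2s}} .$$

All bounds are uniform on $\mathcal F(s,B)$. Using (2.2) and letting $\delta\to0$ completes the proof. □

We next compare two remedies. Keeping the reference away from the uniform density repairs the risk at each fixed density, but not the maximal risk. A lower bound taken from LSCV repairs both.

**Corollary 2.** Let $1/2<s\le2$.

(a) Let $\check\kappa_\ell$ be given by Algorithm 1 with $\max(\hat\tau,\tau_0)$ in place of $\hat\tau$, for a fixed $\tau_0>0$. Then $\mathrm{Risk}_f(\check\kappa_\ell)\sim A_n$ whenever $0<R_2<\infty$, but

$$\sup_{f\in\mathcal F(s,B)}\mathrm{Risk}_f(\check\kappa_\ell)\ge\{1-o(1)\}B\,n^{-2s/(2\ell+5)}(\log n)^{-2s}.$$

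(b) Let $\tilde\kappa:=\max(\hat\kappa_\ell,\hat\kappa_{\rm CV}/2)$ with $\ell\ge2$. Whenever $0<R_2<\infty$, we have $P(\tilde\kappa=\hat\kappa_\ell)\to1$ and $\mathrm{Risk}_f(\tilde\kappa)\sim A_n$. Moreover,

$$\sup_{f\in\mathcal F(s,B)}\mathrm{Risk}_f(\tilde\kappa)=O(n^{-2s/(2s+1)}).$$

*Proof.* (a) The moment bounds of Appendix B are unchanged, and now $g_\ell^{p_\ell}\ge cn$. By (3.3), $g_j^{p_j}\ge cn$ on $\Omega_n$ for all $j$. So the proofs of Theorems 2 and 4 for $m=1$ apply to every $m$. For the maximal risk, take $G_n=n^{1/p_\ell}$ and $m=\lceil G_n^{1/2}\log n\rceil$. Under $f_m$ we have $\hat\tau=o_p(1)$, so $g_\ell=O_p(G_n)$. By (A.2), $a_m(xG_n)\le\exp(-c_x\log^2n)$. Thus (4.9) holds, and (4.10) gives the bound.

(b) The first claim follows from Corollary 1(b) and Theorem 2. Monotonicity, (2.2) and (2.3) give

$$\mathrm{ISE}(\tilde\kappa)\le2b(\hat\kappa_{\rm CV}/2)+2V(\hat\kappa_{\rm CV})+2V(\hat\kappa_\ell)\le C\{Q(\hat\kappa_{\rm CV})+\mathrm{ISE}(\hat\kappa_{\rm CV})+V(\hat\kappa_\ell)\}.$$

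By Corollary 1 and (3.5), this gives the uniform bound. It also shows that $\mathrm{ISE}(\tilde\kappa)/A_n$, which tends to $1$ in probability, is uniformly integrable. □

Since $\tilde\kappa=\hat\kappa_\ell$ with probability tending to one, every limit distribution of $\hat\kappa_\ell$ at such a fixed density also holds for $\tilde\kappa$.

## 5 Numerical examples

The values in this section are evaluations of the formulas above, not simulations. The table gives the exponent $\alpha$ for which the risk has order $n^{-\alpha}$.

| Harmonic order $m$ | $\le4$ | 5 | 6 | 8 | 9 | 12 | 24 |
|---|---|---|---|---|---|---|---|
| One-step DPI | 0.8 | 0.7 | 0.583 | 0.438 | 0.389 | 0.292 | 0.146 |
| Two-step DPI | 0.8 | 0.8 | 0.8 | 0.8 | 0.775 | 0.561 | 0.267 |
| LSCV, or $\tilde\kappa$ | 0.8 | 0.8 | 0.8 | 0.8 | 0.8 | 0.8 | 0.8 |

The constants can be large. For $f(\theta)=(1+\cos5\theta)/(2\pi)$, (4.8) gives $P(\hat\kappa_1\le1)\sim(Dn)^{-7/10}$ with $D^{-7/10}\approx65$. At $n=10^4$ this expression is about $0.10$, while $\kappa_*\approx315$. When $\hat\kappa_1\le1$, the estimator multiplies the fifth harmonic by at most $1/3840$.

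## 6 Conclusion

We derived the risk of the kernel density estimator with the $\ell$-step DPI selector and a VM reference. For a fixed density, $\ell$ steps preserve the exponent $4/5$ up to a harmonic order of about $5\ell^2/8$. Beyond that order, DPI loses a power of $n$ against LSCV. Over a Sobolev ball its risk is logarithmic for every $\ell$, whereas LSCV attains the minimax rate for $s\le2$. The selector $\max(\hat\kappa_2,\hat\kappa_{\rm CV}/2)$ keeps the limit distribution of DPI and has the risk properties of LSCV. Our results do not cover mixture references or solve-the-equation rules.

## Appendix A

**Lemma A.1.** The coefficient $a_k(x)$ is increasing in $x$ and decreasing in $k$. For $x>0$ and $q\ge0$,

$$e^{-x}\frac{(x/2)^k}{k!}\le a_k(x)\le\frac{(x/2)^k}{k!},\tag{A.1}$$

$$1-a_k(x)\asymp\min\Bigl(1,\frac{k^2}{1+x}\Bigr),\qquad a_k(x)\le\Bigl(1+\frac k{2x}\Bigr)^{-\lfloor k/2\rfloor},\tag{A.2}$$

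$$k^{2q}a_k(x)\le C_q(1+x)^q\min\Bigl(1,\frac{1+x}{k^2}\Bigr),\qquad\sum_kk^{2q}a_k(x)\le C_q(1+x)^{q+1/2},\tag{A.3}$$

$$(1+x)|a_k'(x)|\le C\{1-a_k(x)\},\qquad(1+x)^2\sum_ka_k'(x)^2\le C(1+x)^{1/2}.\tag{A.4}$$

The constants do not depend on $k$ or $x$. As $x\to\infty$, $x\{1-a_k(x)\}\to k^2/2$ and $\pi^{-1}\sum_ka_k(x)^2\sim\sqrt x/(2\sqrt\pi)$.

*Proof.* The power series of $I_k$ gives $(x/2)^k/k!\le I_k(x)\le I_0(x)(x/2)^k/k!$. Since $I_0(x)\le e^x$, this proves (A.1).

By [Amos (1974)], the ratio $r_j:=I_j/I_{j-1}$, $j\ge1$, is increasing in $x$ and satisfies

$$\frac x{j+\sqrt{x^2+j^2}}\le r_j(x)\le\frac x{j-\frac12+\sqrt{x^2+(j-\frac12)^2}} .$$

Since $a_k=r_1\cdots r_k$, we obtain the monotonicity and

$$e^{-k^2/x}\le a_k(x)\le\prod_{j=1}^k\Bigl(1+\frac{j-1/2}x\Bigr)^{-1}\le\Bigl(1+\frac{k^2}{2x}\Bigr)^{-1}.$$

This gives the first part of (A.2). Keeping the last $\lfloor k/2\rfloor$ factors gives the second part.

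For an integer $q\ge1$ and $k\ge2q$, the second part of (A.2) and the binomial theorem give $a_k(x)\le C_q\{(1+x)/k^2\}^q$. Since $a_k\le1$, this extends to all $k$ and all real $q\ge0$. Using it for $q$ and $q+1$ proves (A.3).

Next, $a_k'(x)$ is the covariance of $1-\cos k\theta$ and $1-\cos\theta$ under the density $K_x$. We have $K_x(\theta)\le C(1+x)^{1/2}e^{-2x\theta^2/\pi^2}$, so $\int\theta^4K_x\le C(1+x)^{-2}$. The Cauchy–Schwarz inequality and (A.2) give the first part of (A.4). The second follows from

$$\frac1\pi\sum_ka_k'(x)^2=\int\{\cos\theta-a_1(x)\}^2K_x(\theta)^2d\theta\le CK_x(0)(1+x)^{-2}.$$

The two limits follow from $I_k(x)=e^x(2\pi x)^{-1/2}\{1-(4k^2-1)/(8x)+O(x^{-2})\}$ and $\int K_x^2=I_0(2x)/\{2\pi I_0(x)^2\}$. □

**Lemma A.2.** Let $f\in\mathcal F(s,B)$. Put $h_k(\theta):=e^{ik\theta}-\varphi_k$ and $\xi_k:=n^{-1}\sum_{i\ne j}h_k(\Theta_i)\overline{h_k(\Theta_j)}$. Then $\bigl|n|\varepsilon_k|^2-1-\xi_k\bigr|\le3|\varphi_k|$, and for nonrandom real $w_k$,

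$$\mathrm E\Bigl[\Bigl(\sum_kw_k\xi_k\Bigr)^2\Bigr]\le C\sum_kw_k^2,\qquad\mathrm E\Bigl[\Bigl(\sum_kw_k\zeta_k\Bigr)^2\Bigr]\le\frac Cn\sum_kw_k^2|\varphi_k|^2.\tag{A.5}$$

There is a random variable $H\ge1$, with every moment bounded uniformly in $n$ and $f$, such that

$$n\sum_kk^{2q}a_k(x)|\varepsilon_k|^2\le C_qH(1+x)^{q+1/2}\qquad\text{for all }x\ge0,\ q\ge0.\tag{A.6}$$

*Proof.* The diagonal part of $n|\varepsilon_k|^2$ is $1+|\varphi_k|^2-2\mathrm{Re}(\bar\varphi_k\hat\varphi_k)$. This gives the first claim.

The sum $\sum_kw_k\xi_k$ is a degenerate U-statistic whose kernel is the doubly centered version of $\sum_kw_k\cos k(\theta-\theta')$. Its second moment is at most

$$2\,\mathrm E\Bigl[\Bigl\{\sum_kw_k\cos k(\Theta_1-\Theta_2)\Bigr\}^2\Bigr]\le2\pi(\sup f)\sum_kw_k^2 .$$

The sum $\sum_kw_k\zeta_k$ is the centered sample mean of $\sum_kw_k\mathrm{Re}(\bar\varphi_ke^{ik\Theta_j})$, and Parseval's identity bounds its variance in the same way. This proves (A.5).

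Put $T_K:=K^{-1}\sum_{k\le K}n|\varepsilon_k|^2$ and $H:=\max(1,\sup_KT_K)$. By Hoeffding's and Minkowski's inequalities, every moment of $T_K$ is bounded uniformly in $K$, $n$ and $f$. Since $(T_K-4)_+\le K^{-1}|\sum_{k\le K}\xi_k|$, (A.5) gives, for integers $r\ge1$,

$$\mathrm E[(T_K-4)_+^r]\le\mathrm E[(T_K-4)_+^2]^{1/2}\,\mathrm E[T_K^{2r-2}]^{1/2}\le C_rK^{-1/2}.$$

This is summable over $K=2^i$, and $\sup_KT_K\le2\sup_iT_{2^i}$. Hence the moments of $H$ are bounded. Summation by parts gives $\sum_kw_kn|\varepsilon_k|^2\le H\sum_kw_k$ for nonincreasing summable $w_k\ge0$. Taking for $w_k$ the first bound in (A.3) proves (A.6). □

## Appendix B

We prove the bounds on the pilots stated in Section 3.2.

The first term of $nR^{\rm VM}_{\ell+2}(\hat\tau)$ is $Y_1/\pi$. If $Y_1\le n/4$, then $\hat\tau$ is bounded by (A.2), and $\hat\tau\le C|\hat\varphi_1|$ by (A.1). By (A.1) again, the other terms sum to $O(n|\hat\varphi_1|^4)=O(Y_1^2/n)$. This proves (3.4).

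We next show that, for each integer $q\ge1$, $\mathrm E[\hat\tau^q]$ is bounded on $\mathcal F(s,B)$ for $n\ge n_q:=2q+2$. By (A.2), $\hat\tau\le C(1-|\hat\varphi_1|)^{-1}$. Split the sample into blocks with sizes in $[n_q,2n_q)$. Then $\hat\varphi_1$ is a convex combination of the block means, and $w\mapsto(1-|w|)^{-q}$ is convex on the unit disc. So it suffices to treat one block. If its mean has modulus at least $1-t$, then all its points lie within $C_q\sqrt t$ of its first point. This has probability at most $C_qt^{(n_q-1)/2}=C_qt^{q+1/2}$, which gives the moment bound.

Let $1/2<s\le2$ and $u_j:=(1+g_j)n^{-2/(2s+1)}$. By (A.3),

$$g_\ell\le Cn^{1/p_\ell}(1+\hat\tau),\qquad\text{where }\ \frac1{p_\ell}\le\frac27<\frac2{2s+1}.$$

Hence every moment of $u_\ell$ tends to zero. From $|\hat\varphi_k|^2\le2|\varphi_k|^2+2|\varepsilon_k|^2$, (A.3) and (A.6), we obtain

$$n\hat R_{j+2}(g)\le Cn(1+g)^{j+2-s}+CH(1+g)^{p_j}\qquad\text{for all }g\ge0 .$$

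Since $1+2(j+2-s)/(2s+1)=2p_j/(2s+1)$, this gives

$$u_j^{p_j}\le C\bigl(u_{j+1}^{\,j+2-s}+Hu_{j+1}^{\,p_j}\bigr),\qquad0\le j<\ell.\tag{B.1}$$

By induction and Hölder's inequality, each moment of each $u_j$ is uniformly bounded for large $n$. By (A.6) with $q=0$,

$$V(\hat\kappa_\ell)\le CHu_0^{1/2}n^{-2s/(2s+1)},$$

which proves (3.5). If $s=2$ and $j\ge1$, both exponents on the right of (B.1) are positive. Hence $u_\ell,\dots,u_1$ are $o_p(1)$, and $g_1=o_p(n^{2/5})$.

## Appendix C

We prove (4.6) and (4.7).

**Lemma C.1.** Let $f$ be bounded, with harmonic order $m\ge2$, and let $J\subset\{1,\dots,m-1\}$ be nonempty. For large $n$, the vector $(\sqrt n\hat\varphi_k)_{k\in J}$ has a density on $\mathbb C^J$. It converges uniformly to a nondegenerate centered normal density.

*Proof.* We use Theorem 19.1 of [Bhattacharya and Rao (1976)]. It gives this conclusion for normalized sums of i.i.d. centered vectors with finite nonsingular covariance, provided that some convolution power of their law has a bounded density.

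The vector $(e^{ik\Theta_1})_{k\in J}$ is centered. Its covariance is nonsingular, because a nonconstant trigonometric polynomial takes each value only finitely often. The curve $\theta\mapsto(e^{ik\theta})_{k\in J}$ is real analytic and lies in no hyperplane, so it is of finite type. The Fourier transform of a smooth measure on such a compact curve is $O(\|t\|^{-a})$ for some $a>0$ ([Stein (1993)], Chapter VIII, Section 3.2). Thus, for uniform $\Theta_1$, some power of the characteristic function is integrable, and the corresponding convolution power has a bounded density. The same holds under $f$, whose law is at most a constant times the uniform law. □

For the lower bound in (4.6), take $J=\{1,\dots,m-1\}$. For large $n$, the density in Lemma C.1 is bounded below on the unit polydisc. Under the uniform law on the polydisc, the variables $-\log|w_k|^2$ are independent and standard exponential. This gives the bound.

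For the upper bound, let $i$ be a vector of nonnegative integers. Lemma C.1 with $J=\{k:i_k>0\}$ gives $P(\lfloor\eta\rfloor=i)\le Ce^{-|i|}$, the case $i=0$ being trivial. If $\mathcal U$ meets the cube $i+[0,1)^{m-1}$, then it contains the cube $i+[1,2)^{m-1}$, over which $e^{-|y|}$ has integral at least $ce^{-|i|}$. These cubes are disjoint, and summation proves (4.6).

For (4.7), put $q:=m-1$, and let $\mathcal P_0$ be the compact $d$-dimensional set of minimizers. Let $v(u)$ be the volume of $\mathcal P_u:=\{y\in\mathcal P:|y|\le\Lambda+u\}$. By [Hoffman (1952)], the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $\mathcal P_u$ lies within distance $Cu$ of $\mathcal P_0$. Since $\mathcal P$ is increasing, $\mathcal P_u$ also contains $\mathcal P_0+[0,u/q]^q$. Therefore

$$cu^{q-d}\le v(u)\le Cu^{q-d}(1+u)^d .$$

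Substituting these bounds into

$$\int_{L\mathcal P}e^{-|y|}dy=L^qe^{-\Lambda L}\int_0^\infty v(t/L)e^{-t}dt$$

proves (4.7).

## Appendix D

We prove the statements on the linear program in Theorem 4. For a solution of (4.1), put $v_j:=mx_j$. Then $v_j\ge1$ for $j\ge1$.

*Monotonicity.* Let $(x,y)$ satisfy (4.1) for $m$. Then $mx_{j+1}\ge p_jx_j$ and $(m+1)x_{j+1}-p_jx_j\ge(m+1)/m$. If we append $y_m=0$ and multiply all variables by $m/(m+1)$, we obtain a solution for $m+1$. Thus $m\Lambda(\ell,m)$ is nonincreasing in $m$. It is positive because $my_1\ge p_\ell$. Hence $\Lambda$ decreases strictly to $0$.

*One step.* Here $\mathcal P=\{y\ge0:y_1\ge7/(2m)\}$. So $\Lambda=7/(2m)$, $d=0$ and $m_1=5$.

*Two steps.* Let $m\ge5$. Lowering $v_1$ to $1$ preserves (4.1), so we may take $v_1=1$ and $v_2\ge1+7/(2m)$. For a given $v_2$, the smallest admissible $y$ is

$$my=\bigl(\tfrac92v_2,\ (\tfrac72-2v_2)_+,\ (\tfrac72-3v_2)_+,\ 0,\dots,0\bigr).$$

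Its sum decreases strictly for $v_2<7/6$ and increases strictly for $v_2>7/6$. The unique minimizer therefore has $v_2=\max\{7/6,\,1+7/(2m)\}<7/4$, and $m\Lambda=\frac52v_2+\frac72$. This proves (4.2). Since $\Lambda(2,8)=227/256>4/5>251/324=\Lambda(2,9)$, we have $m_2=9$.

*Three steps.* For $m=14$ we have $v_2\ge5/4$, so

$$m(y_1+y_2+y_3)\ge\tfrac{11}2v_3+(\tfrac92v_2-2v_3)+(\tfrac92v_2-3v_3)=9v_2+\tfrac12v_3\ge11.75>\tfrac45\cdot14 .$$

For $m=15$, the values $(v_1,v_2,v_3)=(1,37/30,7/5)$ and $my=(7.7,\,2.75,\,1.35,\,0,\dots,0)$ satisfy (4.1), and $m|y|=11.8<\frac45\cdot15$. Thus $m_3=15$.

*Many steps.* Let $p:=p_\ell<m$. The values $x_1=\dots=x_\ell=1/(m-p)$, $y_1=px_1$ and $y_k=(p-k)_+x_1$ for $k\ge2$ satisfy (4.1). Hence

$$\Lambda(\ell,m)\le\frac{p+p^2/2}{m-p},$$

and $m_\ell\le\{5/8+o(1)\}\ell^2$.

Conversely, fix $0<\delta<1$ and any solution of (4.1), for any $m$. If $v_{j+1}>(1+\delta)v_j$ for all $j$ with $(1-\delta)\ell\le j<\ell$, then

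$$m|y|\ge v_\ell\ge(1+\delta)^{\delta\ell-1},$$

which exceeds $\ell^2$ for large $\ell$. Otherwise $v_{j+1}\le(1+\delta)v_j$ for one such $j$. Then (4.1) gives $(1+\delta)m\ge p_j$, and $my_k\ge\{p_j-(1+\delta)k\}_+$ for $k<m$. Therefore

$$m|y|\ge\sum_{k\ge1}\{p_j-(1+\delta)k\}_+\ge\frac{(p_j-1-\delta)^2}{2(1+\delta)}\ge\frac{(1-\delta)^2\ell^2}{2(1+\delta)} .$$

Since $\delta$ is arbitrary, $m\Lambda(\ell,m)\ge\{1/2-o(1)\}\ell^2$ uniformly in $m$. Hence $m_\ell\ge\{5/8-o(1)\}\ell^2$, which completes the proof of (4.3).
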